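# Replication Designs for Training Prediction Intervals in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals for a stochastic simulator can be trained by minimizing width plus a penalty on miscoverage. With $d$ features and $N$ simulation runs, exact minimization gives excess loss of order $\sqrt{d/N}$ without any replication. We study what remains possible in polynomial time. Our setting has bounded outputs, independently sampled design points, and an optimal interval with truncated linear endpoints. For replication counts $r_1\ge\cdots\ge r_n$, we show that linear programming attains excess loss $\max_k \min\{1,d/k\}/\sqrt{r_k}$ up to logarithmic factors, where $r_k=1$ for $k>n$. Our main result is a matching lower bound for every design. If halfspaces with Massart noise are hard to learn for polynomial-size circuits and $N$ is polynomial in $d$, then no efficient trainer improves this rate by any power of $d$, even when it knows the input distribution. Under these assumptions, the best exponent of $d/N$ is $1/3$ with a common number of replications, and $(2^S-1)/(2^{S+1}-1)$ with $S$ different numbers.

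**Keywords:** prediction interval, simulation metamodeling, replication, computational lower bound

## 1 INTRODUCTION

A simulation metamodel is built from a limited number of runs, which the analyst divides between new design points and replications at existing ones. Lam and Zhang [11] proposed metamodels in the form of prediction intervals. They train the endpoints on a Lagrangian loss, namely width plus a multiple of miscoverage, and select among the trained models on validation data. They present two advantages over stochastic kriging that concern us here: training is scalable, and replications are not required.

Their optimality theorem compares the selected interval with the trained candidates. For a comparison with the best interval in the model class, they refer to [3], where the gap is of order $\sqrt{d/N}$ for a class of dimension $d$, up to logarithmic factors. That guarantee requires solving a nonconvex empirical problem exactly. This raises the question of whether some polynomial-time trainer can have it too.

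The answer depends on how the runs are allocated. We consider outputs in $[0,1]$ and i.i.d. design points, and we assume that the best possible prediction set is an interval with truncated linear endpoints. For replication counts $r_1\ge\cdots\ge r_n$, define

$$
\Phi(\mathbf r)=\max_{k\ge1}\frac{\min\{1,d/k\}}{\sqrt{r_k}},\qquad r_k:=1\ \text{ for }k>n. \tag{1}
$$

Our results are as follows.

1. Two linear programs attain excess Lagrangian loss $\Phi(\mathbf r)$ up to logarithmic factors (Theorem 3.1).
2. Suppose that Massart halfspaces are hard to learn (Assumption 4.1) and that $N$ is polynomial in $d$. Then no polynomial-time trainer attains $d^{-\gamma}\Phi(\mathbf r)$ for any fixed $\gamma>0$. The trainer may know the input distribution and use any architecture. The same bound applies to excess width at a prescribed coverage level (Theorem 4.2 and Corollary 4.3).
3. Under these assumptions, a common number of replications, as used in the validation procedure and experiments of [11], gives at best $(d/N)^{1/3}$ up to factors $d^{o(1)}$. About $\log\log N$ different numbers restore the exponent $1/2$ (Theorem 5.1).

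In this setting, replications are therefore unnecessary for the optimal statistical rate but necessary for reaching it efficiently.

Three lines of earlier work are closest to ours. The first is the statistical theory of small prediction sets, including excess-mass estimation [17], the guarantees of [3], and recent minimax rates for highest-density sets [15]. It does not give lower bounds that depend on running time. The second concerns halfspaces with Massart noise. Error equal to the noise bound is attainable efficiently [4], while substantially smaller error is ruled out for statistical query algorithms [5, 14] and under a lattice assumption [6]. These results have one label per input and are our starting point. We must handle inputs with polynomially many independent outputs, including inputs whose output law is essentially revealed. The third is denoising by repeated queries [10]. Hanneke and Yang [9] use query budgets that decrease along the sample in active learning, and our upper bound adapts that idea. Our main contribution is the lower bound for every design and the exponents that follow from it.

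## 2 PREDICTION INTERVALS AND REPLICATION DESIGNS

Fix a multiplier $\lambda\ge2$. Inputs are feature vectors of finite precision, which we scale to lie in $\mathcal X_d=\{-2^d,\ldots,2^d\}^d$. A simulator is a joint law $\pi$ of $(X,Y)$ on $\mathcal X_d\times[0,1]$, with input law $\pi_X$ and conditional output laws $P_x$.

Let $I(x)=[L(x),U(x)]$, understood as empty if $L(x)>U(x)$. Its width, coverage rate and Lagrangian loss are

$$
W(I)=\mathbb E|I(X)|,\qquad \mathrm{CR}(I)=\mathbb P(Y\in I(X)),\qquad \mathcal L(I)=W(I)+\lambda(1-\mathrm{CR}(I)),
$$

where $|\cdot|$ is Lebesgue measure. This is the population version of the training loss in Section 5 of [11]. Write $\mathrm{clip}(t)=\min\{1,\max\{0,t\}\}$.

**Definition 2.1.** A simulator is *well specified*, written $\pi\in\mathcal P_d$, if there are $v^*,w^*\in\mathbb R^d$ with the following property. At every $x$ in the support of $\pi_X$, the endpoints $L^*(x)=\mathrm{clip}\langle v^*,x\rangle$ and $U^*(x)=\mathrm{clip}\langle w^*,x\rangle$ define a nonempty interval $I^*(x)$, and all Borel sets $B$ satisfy

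$$
\lambda P_x(B)\ge|B|\ \text{ if }B\subset I^*(x),\qquad \lambda P_x(B)\le|B|\ \text{ if }B\subset[0,1]\setminus I^*(x). \tag{2}
$$

Condition (2) says that $I^*(x)$ is a highest-density region at level $1/\lambda$, with atoms allowed. It implies that $I^*(x)$ minimizes $|B|+\lambda P_x(B^c)$ over all Borel sets. We measure performance by the excess loss

$$\mathcal E(I)=\mathcal L(I)-\mathcal L(I^*).$$

No prediction set with coverage at least $\mathrm{CR}(I)$ has width below $W(I)-\mathcal E(I)$.

**Definition 2.2.** A *design* with budget $N\ge3$ is a sequence of integers $r_1\ge\cdots\ge r_n\ge1$ with sum at most $N$. The data consist of i.i.d. inputs $x_1,\ldots,x_n\sim\pi_X$ and conditionally independent outputs $y_{i,1},\ldots,y_{i,r_i}\sim P_{x_i}$. Validation runs count as part of the design.

A *trainer* maps the data to an interval function. It may also receive $\pi_X$ as an explicit table. We call it *efficient* if training and evaluation are performed by randomized circuits of size polynomial in $d$, $N$ and the length of that table. This includes all polynomial-time algorithms. Outputs are supplied to polynomially many binary digits, rounded both down and up.

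Without a limit on computation, take $r_i=1$ and $n=N$. Standard uniform deviation bounds, as in [3], show that exact empirical minimization has excess loss of order $\sqrt{d/N}$ up to logarithmic factors. A routine testing argument shows that no design does better.

**Proposition 2.3.** *Let $N\ge d$. For every design with budget $N$ and every trainer, efficient or not, some $\pi\in\mathcal P_d$ gives $\mathbb E\,\mathcal E(\hat I)\ge\frac1{32}\sqrt{d/N}$.*

All proofs are given in Appendix A.

## 3 LINEAR PROGRAMMING FOR PREDICTION INTERVALS

Under (2), the endpoint $U^*(x)$ maximizes $t\mapsto\lambda P_x[0,t]-t$. The replications at $x_i$ give a bracket that contains $U^*(x_i)$ and consists, up to rounding, of near-maximizers. Algorithm 1 looks for a linear function that passes through all the brackets.

> **Algorithm 1: Bracket Fitting**
>
> **Input:** Data from a design with budget $N$, and the multiplier $\lambda$.
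>
> **Procedure:**
>
> **1.** Let $\Delta=2^{-\lceil\log_2N\rceil}$, $G=\{0,\Delta,2\Delta,\ldots,1\}$ and $\varepsilon_i=\lambda\sqrt{2\log N/r_i}$.
>
> **2.** For each $i$ and $t\in G$, compute $\hat g_i(t)=\frac{\lambda}{r_i}\sum_l\mathbf 1\{y_{i,l}\le t\}-t$. Let $\underline u_i$ and $\overline u_i$ be the smallest and largest $t\in G$ with $\hat g_i(t)\ge\max_G\hat g_i-3\varepsilon_i$.
>
> **3.** Find $\hat w$ such that $\underline u_i-\Delta\le\mathrm{clip}\langle\hat w,x_i\rangle\le\overline u_i$ for all $i$, taking $\hat w=0$ if none exists. Set $\hat U(x)=\min\{1,\mathrm{clip}\langle\hat w,x\rangle+\Delta\}$.
>
> **4.** Repeat Steps 2 and 3 on the outputs $1-y_{i,l}$, with $1-\langle\hat v,x\rangle$ in place of $\langle\hat w,x\rangle$. Call the resulting function $1-\hat L(x)$.
>
> **Output:** $\hat I=[\hat L,\hat U]$.

Step 3 is a linear program. Lower bounds that are at most $0$ and upper bounds equal to $1$ hold automatically, and the truncation can be dropped from the remaining constraints. The algorithm does not use the table of $\pi_X$.

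**Theorem 3.1 (Upper Bound).** *Algorithm 1 runs in time polynomial in $d$ and $N$. For every design and every $\pi\in\mathcal P_d$, with probability at least $1-10N^{-2}$,*

$$\mathcal E(\hat I)\le C_\lambda(\log N)^{5/2}\,\Phi(\mathbf r),$$

*where $C_\lambda$ depends only on $\lambda$.*

Formula (1) has a simple interpretation. The $k$ most replicated points are each fitted to accuracy about $r_k^{-1/2}$. This accuracy extends to all but a fraction of about $d/k$ of the input distribution. On the remaining fraction, the algorithm has to rely on points with fewer replications.

## 4 LOWER BOUND FOR EFFICIENT TRAINING

Algorithm 1 never averages outputs from different design points, which may seem wasteful. We now show that in the worst case an efficient trainer gains almost nothing by doing so.

An *$\eta$-Massart halfspace* in dimension $D$ is a law of $(Z,\xi)$ on $\mathcal X_D\times\{\pm1\}$ of the following form. For some $w$ with $\langle w,Z\rangle\ne0$ almost surely, the function $h(z)=\mathrm{sign}\langle w,z\rangle$ satisfies $\mathbb P(\xi\ne h(Z)\mid Z)\le\eta$.

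**Assumption 4.1.** There are constants $\eta\in(0,1/2)$ and $\epsilon_0\in(0,1)$ such that no polynomial-size family of randomized circuits solves the following task for all large $D$. Given polynomially many samples from an arbitrary $\eta$-Massart halfspace and a fresh input $Z$, output $h(Z)$ with error probability at most $\epsilon_0$.

Diakonikolas, Kane, Manurangsi and Ren [6] derived such hardness from the subexponential hardness of Learning with Errors. They show that, for a small constant $\eta$, no polynomial-time learner has label error below a constant multiple of $\eta$, even when the optimal error tends to zero. Their statement concerns uniform algorithms and real inputs. We assume its circuit, finite-precision form.

Let $\mathcal P_d^\circ\subset\mathcal P_d$ consist of the simulators for which $I^*$ can be chosen with coverage exactly $1-1/(2\lambda)$.

**Theorem 4.2 (Lower Bound).** *Suppose Assumption 4.1 holds. Fix $A\ge1$, $\gamma>0$ and $\delta\in(0,1)$. For each large $d$, let $\mathbf r=\mathbf r(d)$ be any design with budget at most $d^A$. Then for every efficient trainer there are infinitely many $d$ for which some $\pi\in\mathcal P_d^\circ$ satisfies*

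$$\mathbb P\big(\mathcal E(\hat I)\le d^{-\gamma}\Phi(\mathbf r)\big)<\delta .$$

The theorem also applies to the constrained problem posed in [11], which minimizes width at a given prediction level.

**Corollary 4.3.** *Let $0<\alpha\le1/4$ and $\lambda=1/(2\alpha)$. For the simulators given by Theorem 4.2, $I^*$ is a narrowest prediction set with coverage at least $1-\alpha$. With probability greater than $1-\delta$, the trainer's output has either $\mathrm{CR}(\hat I)<1-\alpha$ or $W(\hat I)>W(I^*)+d^{-\gamma}\Phi(\mathbf r)$.*

The hard simulators output a delay that is either zero or uniform. For $|b|\le1$, define

$$
\mathsf P_b=\Big(1-\frac{1+b}{\lambda}\Big)\delta_0+\frac{1+b}{\lambda}\,\mathrm{Unif}(0,1]. \tag{3}
$$

The optimal interval is $[0,1]$ when $b>0$ and $\{0\}$ when $b<0$.

A reduction must produce many replications at an input from a single label. Using that label as the sign of $b$ appears to violate (2) whenever the label is wrong. The next lemma shows that a suitable random magnitude of $b$ hides the violation.

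**Lemma 4.4.** *For every $\eta\in(0,1/2)$ and integer $K\ge1$, there are $t_0>0$ and probability measures $\nu_0,\nu_\eta$ on $[t_0,1]$ with the following property. Let $h\in\{\pm1\}$ and $e\in\{0,\eta\}$. Let $\xi=-h$ with probability $e$ and $\xi=h$ otherwise. Independently draw $t\sim\nu_0$ and $t'\sim\nu_e$. If $r\ge1$ and $0<\beta\sqrt r\le\theta\le1/2$, then*

$$
d_{\mathrm{TV}}\big(\mathbb E\,\mathsf P_{\beta\xi t}^{\otimes r},\ \mathbb E\,\mathsf P_{\beta ht'}^{\otimes r}\big)\le2\theta^{2K}.
$$

The first mixture can be generated from the noisy label, while the second always has the correct sign. The proof combines moment matching, in the manner of [12], with Boas's observation that rapidly growing sequences are moment sequences on the half-line [2].

The lemma handles design points with at most $r_k$ replications. To handle the first $k-1$ points, we place nearly $d$ small problems in disjoint coordinates, each so rare that those points usually miss it. We then hide one unknown problem among known ones and apply the minimax theorem, following ideas from [7, 13].

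## 5 CHOICE OF DESIGN

Theorems 3.1 and 4.2 reduce the choice of a design to minimizing (1). Let $\Phi_S(d,N)$ be the minimum over designs with budget $N$ that use at most $S$ different replication counts.

**Theorem 5.1.** *Let $N\ge d$ and $\kappa_S=(2^S-1)/(2^{S+1}-1)$. Then*

$$\Big(\frac d{2N}\Big)^{\kappa_S}\le\Phi_S(d,N)\le\Big(\frac{4Sd}N\Big)^{\kappa_S}.$$

*For $S=\lceil\log_2\log N\rceil$, we have $\Phi_S(d,N)\le6\sqrt{Sd/N}$.*

The recursion behind these exponents also appears in batched bandits [16]. Table 1 lists the consequences.

| Design | Best excess loss of an efficient trainer |
|---|---|
| One run per design point | $1$ |
| Common count, best choice $r\approx(N/d)^{2/3}$ | $(d/N)^{1/3}$ |
| Two different counts | $(d/N)^{3/7}$ |
| Three different counts | $(d/N)^{7/15}$ |
| About $\log\log N$ different counts | $(d/N)^{1/2}$ |

*Table 1. Worst-case rates over $\mathcal P_d$, up to factors $d^{o(1)}$, for $d\le N\le d^A$. The lower bounds in the first four rows require Assumption 4.1 and hold in the sense of Theorem 4.2. The last row is unconditional.*

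The experiments in [11] use a sparse and deep design and a dense and shallow one. With a common count $r$ and $n\ge d$, formula (1) equals $\max\{r^{-1/2},d/(n+1)\}$, so each kind of design is limited by one of the two terms. Reaching $\Phi\le\sqrt{d/N}$ requires $r_k\ge Nd/k^2$ for all $k\ge d$. The design must therefore combine about $d$ points having $N/d$ replications with at least about $\sqrt{Nd}$ points in total. This allocation resembles multilevel Monte Carlo [8], although here the reason for it is computational.

## 6 CONCLUSION

For well-specified truncated linear intervals and polynomial budgets, we have determined the efficient rate of every replication design up to factors $d^{o(1)}$, conditionally on Assumption 4.1. In particular, the optimality guarantee of [11] cannot be extended from the candidate list to this model class at the rate $\sqrt{d/N}$ while keeping both polynomial running time and a common replication count.

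The results have three limitations. Design points are sampled from $\pi_X$, and we do not treat their adaptive selection. The hard simulators vary irregularly with the input, so smoothness assumptions could permit better rates. Finally, the upper bound controls the Lagrangian loss at a given $\lambda$. At a prescribed coverage level we prove only the lower bound.

## A PROOFS

We use two facts about the laws (3). First,

$$
\frac{d\mathsf P_b}{d\mathsf P_0}=1+b\varphi,\qquad \varphi=1\text{ on }(0,1],\quad\varphi(0)=-\frac1{\lambda-1}. \tag{4}
$$

Here $|\varphi|\le1$ and $\int\varphi\,d\mathsf P_0=0$.

Second, an interval $I$ with $|I\cap[0,1]|=\ell$ has loss at least $\ell+(1+b)(1-\ell)$ under $\mathsf P_b$, and the optimal loss is $1+\min\{b,0\}$. Say that $I$ *guesses* $+1$ if $\ell\ge1/2$, and $-1$ otherwise. For $b\neq0$,

$$
\text{a wrong guess of }\mathrm{sign}(b)\text{ incurs excess loss at least }|b|/2. \tag{5}
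$$

**Proof of Proposition 2.3.** Let $\pi_X$ be uniform on the $d$ coordinate vectors, and let $s=\frac14\sqrt{d/N}$. Give the $j$th vector the output law $\mathsf P_{s\sigma_j}$, where the $\sigma_j$ are independent uniform signs. These simulators belong to $\mathcal P_d$, with $v^*=0$ and $w^*=\sigma$.

By (4), the Kullback–Leibler divergence between $\mathsf P_s$ and $\mathsf P_{-s}$ is at most their $\chi^2$ divergence, which is at most $4s^2/(1-s)\le16s^2/3$. The expected number of runs at each input is at most $N/d$. Flipping one sign therefore changes the law of the data by at most $1/3$ in divergence, and by less than $1/2$ in total variation by Pinsker's inequality. Each sign is guessed wrongly with probability at least $1/4$. By (5), the average excess loss is at least $s/8$. ∎

**Proof of Theorem 3.1.** The two linear programs have polynomial bit size, which gives the running time.

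*Step 1: Separating the endpoints.* Fix $x$ and put

$$g(t)=\lambda P_x[0,t]-t,\qquad g^-(t)=\lambda P_x[0,t)-t,$$

$$R_x^+(u)=g(U^*)-g(u),\qquad R_x^-(l)=g^-(l)-g^-(L^*).$$

By (2), $g$ is nonpositive on $[0,L^*)$, nondecreasing on $[L^*,U^*]$ and nonincreasing on $[U^*,1]$. In particular, $g(U^*)\ge g(1)=\lambda-1\ge1$. It follows that:

- $0\le R_x^+\le\lambda+1$, and $R_x^+\ge1$ on $[0,L^*)$;
- the set $\{u:R_x^+(u)\le c\}$ is an interval for each $c<1$.

Also $R_x^+(u')\le R_x^+(u)+u'-u$ for $u'\ge u$, by the definition of $g$. The reflected statements hold for $R_x^-$.

If $l\le u$, the excess loss of $[l,u]$ at $x$ is exactly $R_x^+(u)+R_x^-(l)$. If $l>u$, the excess loss is at most $\lambda$, and this sum is at least $1$. The last claim is clear when $u<L^*$ or $l>U^*$. Otherwise (2) gives $g^-(l)\ge g(u)$ and $g^-(L^*)\le0$, so the sum is at least $g(U^*)\ge1$. Hence

$$
\mathcal E(\hat I)\le\lambda\,\mathbb E_X\big[R_X^+(\hat U(X))+R_X^-(\hat L(X))\big]. \tag{6}
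$$

We bound the first term. The second is handled identically after reflection.

*Step 2: The brackets.* The grid has at most $2N$ points. By Hoeffding's inequality, with probability at least $1-4N^{-2}$, each $\hat g_i$ is within $\varepsilon_i$ on $G$ of the function $g$ belonging to $x_i$. We work on this event and note that $\Delta\le\varepsilon_i$.

Let $t^*$ be $U^*(x_i)$ rounded up to the grid. Then

$$\hat g_i(t^*)\ge g(U^*)-2\varepsilon_i\ge\max_G\hat g_i-3\varepsilon_i.$$

Thus $\underline u_i\le t^*\le\overline u_i$, and $w^*$ is feasible for the linear program.

For $t\in\{\underline u_i,\overline u_i\}$ we have $g(t)\ge\hat g_i(t^*)-4\varepsilon_i\ge g(U^*)-6\varepsilon_i$. The value $\hat U(x_i)$ lies between $\underline u_i$ and $\min\{1,\overline u_i+\Delta\}$, and $R_{x_i}^+\le7\varepsilon_i$ at both of these points. Since $\varepsilon_i$ is nondecreasing in $i$, Step 1 gives

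$$
R_{x_i}^+(\hat U(x_i))\le7\varepsilon_k\quad\text{whenever } i\le k\le n\text{ and }7\varepsilon_k<1. \tag{7}
$$

*Step 3: Generalization.* Fix $k\le n$ with $7\varepsilon_k<1$, and define

$$B_w=\big\{x:R_x^+\big(\min\{1,\mathrm{clip}\langle w,x\rangle+\Delta\}\big)>7\varepsilon_k\big\}.$$

A point $x$ lies outside $B_w$ exactly when $\langle w,x\rangle$ belongs to an interval that depends only on $x$. Membership of $2k$ given points is therefore determined by the position of $w$ relative to at most $4k$ hyperplanes. This allows at most $(8k+1)^d$ patterns.

We use the double-sampling bound [1]. If a set family has at most $H$ patterns on any $2k$ points and $ak\ge8$, then the probability that some member of measure greater than $a$ avoids $k$ i.i.d. points is at most $2H2^{-ak/2}$.

By (7), $B_{\hat w}$ avoids $x_1,\ldots,x_k$. Take $a=Cd\log N/k$ with $C$ a large universal constant, and take a union bound over $k$. Except with additional probability $N^{-2}$,

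$$
\pi_X\big(R_X^+(\hat U(X))>\tau_k\big)\le\min\{1,Cd\log N/k\},\qquad\tau_k:=7(\lambda+1)\varepsilon_k. \tag{8}
$$

If $7\varepsilon_k\ge1$, the left side of (8) is zero. This includes all $k>n$, where we define $\varepsilon_k$ using $r_k=1$.

*Step 4: Summation.* Splitting the range of $R^+$ at the levels $\tau_{2^j}$ gives

$$
\mathbb E_XR_X^+(\hat U(X))\le\tau_1+\sum_{j\ge0:\,2^j\le n}\tau_{2^{j+1}}\min\{1,Cd\log N/2^j\}.
$$

There are $O(\log N)$ terms. By (1), each is at most a constant depending on $\lambda$ times $(\log N)^{3/2}\Phi(\mathbf r)$. The failure probability is at most $5N^{-2}$ for each endpoint, so (6) completes the proof. ∎

**Proof of Lemma 4.4.** Let $\omega=K/(1-2\eta)$. For $e\in\{0,\eta\}$, put $\mu_j=c_j\omega^{j^2}$, where $c_j=1$ for even $j$ and $c_j=1-2e$ for odd $j$. Consider the matrices $H_a=(\mu_{i+j+a})_{0\le i,j<K}$ for $a\in\{0,1\}$.

Dividing row and column $i$ of $H_a$ by $\omega^{(2i+a)^2/2}$ gives the entries $c_{i+j+a}\,\omega^{-(i-j)^2}$. The diagonal entries are at least $1-2\eta$. The off-diagonal entries in each row sum to at most $(K-1)/\omega<1-2\eta$. Both matrices are therefore positive definite.

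The operator $\Lambda=H_0^{-1}H_1$ is self-adjoint and positive definite for the inner product $y^\top H_0y'$. It maps the coordinate vector $\mathbf e_i$ to $\mathbf e_{i+1}$ for $i<K-1$. Hence $\mathbf e_0^\top H_0\Lambda^j\mathbf e_0=\mu_j$ for $0\le j\le2K-1$. The spectral measure of $\Lambda$ at the unit vector $\mathbf e_0$ is thus a finitely supported probability measure on $(0,\infty)$ with these moments.

Rescale the measures for $e=0$ and $e=\eta$ by a common factor so that both are supported in $(0,1]$. Call them $\nu_0$ and $\nu_\eta$, and let $t_0$ be their smallest support point. Since $\mathbb E\xi^j=c_jh^j$,

$$\mathbb E(\xi t)^j=\mathbb E(ht')^j\qquad\text{for }0\le j\le2K-1.$$

By (4), the density of $\mathsf P_b^{\otimes r}$ relative to $\mathsf P_0^{\otimes r}$ is $\sum_{j=0}^rb^js_j$, where $s_j$ is the $j$th elementary symmetric polynomial in $\varphi(y_1),\ldots,\varphi(y_r)$. Its monomials are orthogonal under $\mathsf P_0^{\otimes r}$ and bounded by $1$, so $\|s_j\|_1\le\binom rj^{1/2}\le r^{j/2}$.

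The terms with $j<2K$ cancel between the two mixtures. Higher moments of $\xi t$ and $ht'$ differ by at most $2$. The total variation distance is therefore at most $\sum_{j\ge2K}(\beta\sqrt r)^j\le2\theta^{2K}$. ∎

**Proof of Theorem 4.2.** Suppose that, for all large $d$ and all $\pi\in\mathcal P_d^\circ$, an efficient trainer achieves $\mathcal E\le d^{-\gamma}\Phi$ with probability at least $\delta$. We construct circuits that contradict Assumption 4.1.

*Step 1: Parameters.* Fix a rational $\epsilon\in(0,\epsilon_0/5]$ and integers $T,a,K$ with

$$(1-\delta)^T\le\epsilon,\qquad a\ge\max\{2,3/\gamma\},\qquad K\ge aA.$$

Take $t_0,\nu_0,\nu_\eta$ from Lemma 4.4. For large $D$, let $d=D^a$ and let $k\le n+1$ attain the maximum in (1) for the design $\mathbf r(d)$. Set

$$
M=\Big\lfloor\frac{d-2}D\Big\rfloor,\qquad p=\min\Big\{\frac12,\frac{\epsilon M}{Tk}\Big\},\qquad\beta=\frac1{D\sqrt{r_k}},\qquad m=Tn+D.
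$$

Let $Q$ be the least power of two that is at least $D(m+1)^2$. Both $m$ and $Q$ are bounded by polynomials in $D$. Since $M\ge d/(2D)$ for large $D$, we have $p\beta\ge c\Phi/D^2$ for a constant $c>0$. As $d^{-\gamma}\le D^{-3}$,

$$
\frac{2d^{-\gamma}\Phi}{p\beta t_0}=O(1/D). \tag{9}
$$

*Step 2: An intermediate problem.* A *list* consists of $Q$ triples $(z_q,h_q,\eta_q)\in\mathcal X_D\times\{\pm1\}\times\{0,\eta\}$ such that, for some $w$, $h_q\langle w,z_q\rangle\ge1$ for all $q$. A *noisy pair* $(q,\xi)$ consists of a uniform index $q$ and the sign $h_q$, flipped with probability $\eta_q$.

A *solver* receives $z_1,\ldots,z_Q$ and $m$ independent noisy pairs, and guesses every $h_q$. Its error is the expected fraction of wrong guesses. Steps 3 to 5 prove the following claim.

> For all large $D$ and every probability distribution $\Pi$ on lists, some deterministic circuit has $\Pi$-average error at most $3\epsilon$. Its size is bounded by a polynomial in $D$ that does not depend on $\Pi$.

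*Step 3: A simulator built from $M$ lists.* Draw $M$ independent lists from $\Pi$, with entries $(z_{j,q},h_{j,q},\eta_{j,q})$ and vectors $w_j$. Reserve the first two coordinates of $\mathbb R^d$, and choose $M$ disjoint blocks of $D$ coordinates among the rest.

Let $x^0$ be the first coordinate vector. Let $x^{j,q}$ have $q$ in its second coordinate, $z_{j,q}$ in block $j$, and zeros elsewhere. For large $D$ these are distinct points of $\mathcal X_d$. Set $\pi_X(x^0)=1-p$ and $\pi_X(x^{j,q})=p/(MQ)$. This table has polynomial length.

Draw $t_{j,q}\sim\nu_{\eta_{j,q}}$ independently. Let the output law be $\mathsf P_0$ at $x^0$, and $\mathsf P_b$ with $b=\beta h_{j,q}t_{j,q}$ at $x^{j,q}$.

We check that every resulting simulator belongs to $\mathcal P_d^\circ$. Take $v^*=0$. Let $w^*$ have first coordinate $u\in[0,1]$, the vector $w_j$ in block $j$, and zeros elsewhere. Then $I^*(x^0)=[0,u]$, while $I^*(x^{j,q})$ is $[0,1]$ if $h_{j,q}=1$ and $\{0\}$ otherwise. Condition (2) holds for every $u$. The miscoverage of $I^*$ is $((1-p)(1-u)+p')/\lambda$ for some $p'\in[0,p]$ not depending on $u$. Since $p\le1/2$, some choice of $u$ makes this equal to $1/(2\lambda)$.

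*Step 4: The trainer solves a random block.* Run the trainer on $T$ independent data sets from this simulator. Run $l$ gives, as in (5), a vector $f_{l,j}$ of guesses for list $j$. Write $\mathrm{err}(f)$ for the fraction of wrong entries of a guess vector.

With probability at least $1-\epsilon$, some run has excess loss at most $d^{-\gamma}\Phi$. Pointwise excess losses are nonnegative, and $|b|\ge\beta t_0$ on all blocks. On that event, (5) and (9) give

$$\frac1M\sum_{j=1}^M\min_{l\le T}\mathrm{err}(f_{l,j})=O(1/D).$$

Let $J$ be an independent uniform block. Draw $D$ noisy pairs from list $J$, and select the vector $f_{l,J}$ that disagrees with the fewest of them. A vector $f$ disagrees with one pair with probability

$$\frac1Q\sum_q\big[\eta_{J,q}+(1-2\eta_{J,q})\mathbf 1\{f_q\ne h_{J,q}\}\big].$$

Each of the $T$ empirical frequencies has standard deviation at most $1/(2\sqrt D)$. Conditionally on the lists, the runs and $J$, the selected vector therefore has expected error at most

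$$\frac{\min_l\mathrm{err}(f_{l,J})+T/\sqrt D}{1-2\eta}.$$

Its unconditional expected error is at most $\epsilon+o(1)$, uniformly in $\Pi$.

*Step 5: Generating block $J$ from noisy pairs.* Modify the experiment as follows. Whenever a design point falls in block $J$, draw a fresh noisy pair $(q,\xi)$ from list $J$ and a fresh $t\sim\nu_0$. Use the input $x^{J,q}$, and draw its replications from $\mathsf P_{\beta\xi t}$. The joint law of the lists, $J$ and the design inputs is unchanged.

Call the inputs *good* if, over all $T$ data sets, no design point with index $i<k$ falls in block $J$ and no input of that block occurs twice. They fail to be good with probability at most

$$Tkp/M+(Tn)^2/Q\le\epsilon+1/D.$$

Condition on the lists, on $J$ and on good inputs. In both experiments, the output vectors at the design points of block $J$ are independent of each other and of the remaining data. Each has $r_i\le r_k$ entries, so Lemma 4.4 applies with $\theta=1/D$. The conditional laws of the data differ in total variation by at most $2TnD^{-2K}=o(1)$. For large $D$, the expected error in the modified experiment is thus at most $2\epsilon+o(1)\le3\epsilon$.

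The modified experiment uses list $J$ only through its vectors $z_{J,q}$ and at most $m$ noisy pairs. All other randomness can be drawn in advance, independently of that list and its pairs. It consists of:

- the index $J$ and the assignment of design points to blocks or to $x^0$;
- the other lists and all data outside block $J$;
- for each design point in block $J$, one output vector for each value of $\xi$;
- the coins of the trainer.

Fix a realization for which the conditional average error is at most $3\epsilon$. Hardwire it into the circuit, with outputs stored to the precision the trainer reads. This proves the claim of Step 2.

*Step 6: One solver for all lists.* There are finitely many lists and finitely many circuits of the given size. By the minimax theorem, some distribution over these circuits has error at most $3\epsilon$ on every list.

The number of lists is at most $(4|\mathcal X_D|)^Q=2^{\mathrm{poly}(D)}$. By Hoeffding's inequality and a union bound, polynomially many circuits can be chosen whose uniform mixture has error at most $4\epsilon$ on every list. This mixture is a single randomized circuit of polynomial size.

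*Step 7: Learning a Massart halfspace.* Consider any $\eta$-Massart halfspace, with flip probabilities $e(z)\le\eta$. Form a random list by drawing the $z_q$ independently from its input law, setting $h_q=h(z_q)$, and taking $\eta_q=\eta$ with probability $e(z_q)/\eta$ and $\eta_q=0$ otherwise. Rescaling $w$ shows that this is a valid list. The solver of Step 6 guesses wrongly at an independent uniform index $q^*$ with probability at most $4\epsilon$.

The $m$ indices of the noisy pairs and $q^*$ are distinct except with probability $(m+1)^2/Q\le1/D$. Given distinct indices, the labelled entries are i.i.d. samples of the Massart halfspace, and the remaining $z_q$ are independent unlabelled inputs.

A learner can therefore draw the indices itself, place its labelled samples at the first $m$ of them and its fresh input $Z$ at $q^*$, and fill the other positions with further sampled inputs. It returns the solver's guess at $q^*$, or an arbitrary sign if two indices coincide. Its error probability is at most $4\epsilon+1/D\le\epsilon_0$ for large $D$. This contradicts Assumption 4.1. ∎

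**Proof of Corollary 4.3.** Since $\mathrm{CR}(I^*)=1-\alpha$, every prediction set $I$ with $\mathrm{CR}(I)\ge1-\alpha$ satisfies $W(I)-W(I^*)\ge\mathcal E(I)\ge0$. This proves the first statement, and the second follows from Theorem 4.2. ∎

**Proof of Theorem 5.1.** For the lower bound, consider a design with distinct counts $\rho_1>\cdots>\rho_{S'}$, where $S'\le S$. Let $k_j$ be the number of design points with at least $\rho_j$ replications, and let $k_0=0$. Write $\phi=\Phi(\mathbf r)\le1$ and $y_j=\max\{1,(k_j+1)/d\}$, so that $y_0=1$.

Evaluating (1) at $k_j+1$ gives $\rho_{j+1}\ge(\phi y_j)^{-2}$ for $j<S'$, and $y_{S'}\ge1/\phi$. The budget gives $k_{j+1}\rho_{j+1}\le N$. Hence

$$y_{j+1}\le\tau y_j^2,\qquad\tau:=\max\{1,2N\phi^2/d\}.$$

Iterating yields $1/\phi\le\tau^{2^S-1}$. If $\tau=1$, then $\phi=1$. Otherwise, rearranging gives $\phi\ge(d/(2N))^{\kappa_S}$.

For the upper bound, put $\phi=(4Sd/N)^{\kappa_S}$. We may assume $\phi<1$, since $\Phi\le1$ for every design. Define

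$$\tau=\phi^{-1/(2^S-1)},\qquad y_j=\tau^{2^j-1}\quad(0\le j\le S).$$

Let $k_0=0$. For $1\le j\le S$, let $k_j=\lceil dy_j\rceil$, and give $\rho_j=\lceil(\phi y_{j-1})^{-2}\rceil$ replications to the points $k_{j-1}<i\le k_j$.

These points satisfy $\min\{1,d/i\}\le1/y_{j-1}$, and all later indices satisfy $d/i\le1/y_S=\phi$. Thus $\Phi(\mathbf r)\le\phi$. The number of runs is at most

$$\sum_{j=1}^Sk_j\rho_j\le4Sd\,\tau\phi^{-2}=4Sd\,\phi^{-1/\kappa_S}=N.$$

Finally, if $2^S\ge\log N$, then $1/2-\kappa_S\le1/\log N$. Replacing $\kappa_S$ by $1/2$ in the upper bound then costs a factor of at most $N^{1/\log N}<3$, which gives the last statement. ∎
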